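# Optimal Inference on the Gaussian Large-scale Functional Linear Model with an Unknown Variance for Every Observation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a functional linear model with possibly exponentially many Gaussian predictors, in which every Gaussian error has its own unknown variance. The variances are unrelated to the predictors and otherwise arbitrary between two fixed powers of $n$. Let $J(t)$ be $n$ times the Fisher information of the average error density after Gaussian smoothing at variance $t$. Suppose that $q$ of $p$ nuisance curves are active and that $\log p$ exceeds the truncation size by a large power of $\log n$. We show that the minimax information for testing a coefficient is $J(\tau)$, where $\int_0^\tau J(t)dt=\{2+o(1)\}q\log p$. One test attains this information for every sequence of variances. At identity covariance, no test that is told the unordered variances does better. Without the condition on $p$, we give confidence intervals that are optimal up to logarithmic factors in length and effective dimension. The upper bounds assume a well-conditioned covariance, negligible truncation bias, a sparse decorrelation matrix and a moderately growing effective dimension. The procedures use exhaustive search.

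*Key words and phrases:* adaptive efficiency, heterogeneous errors, high dimensions, multiplier bootstrap, smoothed Fisher information.

## 1. Introduction

Tests for regression curves among a large number of functional predictors have been developed by Xue and Yao (2021, 2024), Jin and Jiang (2024), and Xue and Zhang (SS-2023-0356). The last work allows a separate dispersion for each subject. Its linear subcase is

$$
Y_i=\alpha_0+\sum_j\int X_{ij}(t)\beta_j(t)dt+\epsilon_i,\qquad \epsilon_i\sim N(0,a_i),\quad i=1,\dots,n. \tag{1.1}
$$

Because the $a_i$ are unknown, Xue and Zhang replace the likelihood by an unweighted criterion and decorrelate its score, following Ning and Liu (2017). The precision of that score is governed by $n/\bar a$, where $\bar a$ is the average variance. A few noisy subjects can ruin it, and nearly error-free subjects receive no extra weight. We ask how much of the information in the unavailable likelihood can be recovered.

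The difficulty goes back to Neyman and Scott (1948). For a fixed error density with finite Fisher information, it is resolved by adaptive estimation (Stone, 1975; Bickel, 1982). For arbitrary variances, even the estimation of one mean has irregular rates (Chierichetti et al., 2014; Liang and Yuan, 2020; Compton and Valiant, 2024; Han et al., 2026). Pensia et al. (2022) and Compton and Schramm (2026) study estimation of a whole regression vector, and Maleki et al. (2026) list high-dimensional extensions among their open problems. To our knowledge, the optimal precision for one coefficient under a high-dimensional nuisance has not been determined, even in order.

To state the answer, let $\varphi_v$ be the $N(0,v)$ density and $h$ the differential entropy. Define

$$
f_t=\frac1n\sum_{i=1}^n\varphi_{a_i+t},\qquad J(t)=n\int\frac{(f_t')^2}{f_t},\qquad \Psi(t)=\frac12\int_0^tJ=n\{h(f_t)-h(f_0)\},
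$$

where the last equality is de Bruijn's identity. Put

$$
\tau(x)=\Psi^{-1}(x),\qquad \mathcal J(x)=J\{\tau(x)\},\qquad r(x)=\{\tau(x)/x\}^{1/2}. \tag{1.2}
$$

Under the conditions of Appendix A, we obtain three results.

First, when $\log p$ dominates the truncation size by a power of $\log n$, the efficient information is $\mathcal J[\{1+o(1)\}q\log p]$. In general it differs from the classical value $J(0)$. The reason is that $q$ undetectable curves can contribute variance $\tau(q\log p)$, and they then act as additional Gaussian noise. The bound is attained for every variance sequence by a test that knows neither the variances nor $q$.

Second, for a general effective nuisance dimension $d$, the optimal length of a confidence interval is $r(d)$, up to logarithmic factors inside and outside $r$.

Third, suppose we know only that $m\le n/2$ of the variances are at most one, where $m$ exceeds $d$ by a power of $\log n$. Up to logarithms, the minimax length is then

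$$
(n/m^4)^{1/6}+d\,(n/m^4)^{1/2}.
$$

Compared with Xue and Zhang, we treat only the linear subcase and require Gaussian predictors. We also test only polynomially many scores, and prove power against alternatives with at most $\log n$ nonzero tested coefficients. In exchange, $q$ may grow polynomially, the variances may be unbounded, and we prove matching lower bounds for a single coefficient. We make no claim of computational efficiency.

Several ideas are borrowed. Smoothed Fisher information appears in Bean et al. (2013), Barbier et al. (2019) and Gupta et al. (2023). Our estimator is a minimum description length estimator (Barron and Cover, 1991). We learn the score by denoising (Vincent, 2011), and Feng et al. (2024) use score matching for regression. The conditioning argument for the level follows Shah and Bühlmann (2023). The lower bound combines soft covering (Wyner, 1975; Han and Verdú, 1993), power allocation (Joseph and Barron, 2014), and the permanent method of Han and Niles-Weed (2024). With equal variances, capacity thresholds appear in Reeves et al. (2019), and our estimation constant reduces to that of Guo et al. (2024).

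Section 2 gives the estimator, Section 3 the inferential procedures, Section 4 the lower bounds and Section 5 two examples. Appendices A, B and C contain the conditions, the finite dictionaries and the proofs.

## 2. Group penalized estimation with a fitted error law

Expand the predictors in a fixed basis, standardize the scores, and retain $s$ scores per curve. Let $E_i\in\mathbb R^H$ contain the scores under test. Let $F_i$ contain the other retained scores, arranged in $p$ blocks of size $s$. The case $H=1$ singles out one coefficient. Condition (A2) reduces (1.1) to

$$
Y_i=\delta_i+\epsilon_i,\qquad \delta_i=\alpha_0+E_i'\theta+F_i'\gamma, \tag{2.3}
$$

where $\gamma$ has at most $q$ nonzero blocks and $1\le q\le p$. For a sufficiently large absolute constant $c_0$, write

$$
\ell=\log n,\qquad \Lambda=\ell^{c_0},\qquad \lambda=(1+\ell^{-1})\log p+s\Lambda^2,\qquad d=q\lambda .
$$

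Appendix B specifies a grid $\mathbb G\subset\mathbb R$ and a finite family $\mathcal G$ of densities. A candidate $c=(S,\alpha_c,\gamma_c,g)$ consists of a set $S$ of at most $n$ blocks, an intercept in $\mathbb G$, a vector supported on $S$ with entries in $\mathbb G$, and a density $g\in\mathcal G$. Our estimator maximizes

$$
L(c)-\lambda|S|,\qquad L(c)=\sum_i\log g(Y_i-\alpha_c-F_i'\gamma_c). \tag{2.4}
$$

Denote its set and slope by $\hat S$ and $\hat\gamma$. Let $\hat\tau=\operatorname{var}(\delta-F'\hat\gamma)$, computed on a new observation, and let $\tau_S=\operatorname{var}(\delta\mid F_S)$.

**Theorem 1.** *Under conditions (A1)–(A3), with probability tending to one,*

$$
\Psi(\hat\tau)+\lambda|\hat S|\le(1+C/\ell)\min_{|S|\le n}\{\Psi(\tau_S)+\lambda|S|\}+C\lambda/\ell .
$$

*In particular, if $\theta=0$, then $\hat\tau\le\tau\{(1+\varepsilon)d\}$ for every fixed $\varepsilon>0$.*

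Here and below, all statements are uniform over the parameters and variance sequences that satisfy the stated conditions.

## 3. Inferring a group hypothesis

We test $H_0:\theta=0$. Write $E_i=w'F_i+\xi_i$, where $\xi_i\sim N(0,\Omega)$ is independent of $F_i$. As in Xue and Zhang, estimate the columns of $w$ by the Lasso. We use penalty $C\{\log(np)/n\}^{1/2}$ with $C$ large, and put $\hat\xi_i=E_i-\hat w'F_i$.

The following routine takes a response vector $y$. It uses a dyadic grid $\mathcal T$ and a finite function class $\mathcal M$, both given in Appendix B.

(i) Permute the observations at random and split them into $K=\lceil\ell\rceil$ nearly equal folds $I_k$, indexed cyclically. Draw independent $u_i\sim N(0,1)$.

(ii) For each $k$, compute $\hat\gamma_k$ from (2.4), using the observations outside $I_k\cup I_{k+1}$. Put $V_{it}=y_i-F_i'\hat\gamma_k+t^{1/2}u_i$.

(iii) Choose $(\hat t,\hat\mu)\in\mathcal T\times\mathcal M$ to maximize $\{\Gamma(t,\mu)-\Lambda\}/t$, where

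$$
\Gamma(t,\mu)=\frac n{|I_{k+1}|}\sum_{i\in I_{k+1}}\{2u_i\mu(V_{it})-\mu(V_{it})^2\}.
$$

(iv) Set $R_i=\hat t^{-1/2}\hat\mu(V_{i\hat t})$ for $i\in I_k$. Return $R\in\mathbb R^n$ and $T=\sum_iR_i\hat\xi_i/\|R\|$.

Let $R(\theta_0)$ and $T(\theta_0)$ be the output for $y_i=Y_i-E_i'\theta_0$. Consider all $\theta_0\in\mathbb G^H$ with $\|\theta_0\|_0\le\ell$ and $\|\theta_0\|\le2n^A$, where $A$ is the constant in (A1). Let $\mathcal C$ be the smallest of the Euclidean balls with center $\theta_0$ and radius

$$
\Lambda\{1+\|T(\theta_0)\|_\infty\}/\|R(\theta_0)\|. \tag{3.5}
$$

**Theorem 2.** *Assume (A1)–(A4) and $\|\theta\|_0\le\ell$. With probability tending to one, $\mathcal C$ contains $\theta$ and has radius at most $\Lambda^2r(2d)$.*

Attaining the exact constant requires one more run, with a small amount of added noise to control the dependence between folds. Draw $U$ uniformly from $[0,\log\ell]$. Let $t_0$ be the largest power of two not exceeding $\Lambda^U/\|R(0)\|^2$. Let $T^\dagger$ be the output for $y_i=Y_i+t_0^{1/2}\eta_i$, where the $\eta_i$ are new standard normal variables.

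Let $c_B(\alpha)$ be the conditional $(1-\alpha)$th quantile of $\|n^{-1/2}\sum_ie_i^*\hat\xi_i\|_\infty$, with standard normal multipliers $e_i^*$. We reject $H_0$ if

$$
\|T^\dagger\|_\infty>c_B(\alpha),\quad\text{or}\quad \|T(0)\|_\infty>\ell,\quad\text{or}\quad 0\notin\mathcal C. \tag{3.6}
$$

For $H=1$, the one-sided version replaces the first event by $T^\dagger>z_\alpha(n^{-1}\sum_i\hat\xi_i^2)^{1/2}$, where $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.** *Assume (A1)–(A4), fix $\alpha,\varepsilon\in(0,1)$, and put $J_+=\mathcal J\{(1+\varepsilon)d\}$. Let $Z\sim N(0,\Omega)$, and let $c_\alpha$ be the $(1-\alpha)$th quantile of $\|Z\|_\infty$.*

1) *Under $H_0$, the rejection probability tends to $\alpha$.*

2) *If $\|\theta\|_0\le\ell$ and $\|\theta\|\ge\ell^{-1}J_+^{-1/2}$, the power is at least*

$$
\mathbb P(\|Z+J_+^{1/2}\Omega\theta\|_\infty>c_\alpha)-o(1).
$$

*For $H=1$, the one-sided version has asymptotic level $\alpha$. For $\theta\ge\ell^{-1}J_+^{-1/2}$, its power is at least $\Phi\{\theta(J_+\Omega)^{1/2}-z_\alpha\}-o(1)$.*

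The Cramér–Rao inequality gives $J(t)\ge n/(\bar a+t)$, and hence $\mathcal J(x)\ge(n/\bar a)e^{-2x/n}$. So $J_+$ is never asymptotically smaller than the information of the unweighted score.

## 4. Lower bounds

In this section, $H=1$ and the scores are independent standard normal variables. Procedures may use this fact, the value of $q$, and the unordered list of variances. "Worst case" refers to all admissible $\gamma$ and all orderings of that list. A test has level $\alpha$ if its worst-case null rejection probability is at most $\alpha+o(1)$.

**Theorem 4.** *Assume (A1)–(A3) and $\log p\ge\Lambda^2$. Fix $\varepsilon\in(0,1)$ and put $x=(1-\varepsilon)q\log p$.*

1) *At every $\theta>0$, the worst-case power of any level $\alpha$ test is at most $\Phi\{\theta\mathcal J(x)^{1/2}-z_\alpha\}+o(1)$.*

2) *For any estimator, the worst-case probability that $\|\hat\gamma-\gamma\|^2\ge\tau(x)$ tends to one, even if $\theta=0$ is known.*

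If $s\Lambda^2=o(\log p)$, then $d\sim q\log p$. Theorems 1, 3 and 4 then identify the minimax estimation error and the one-sided power envelope, up to a factor $1\pm\varepsilon$ in the argument. For a given distribution of variances, $\Psi$ is proportional to $n$. The slack therefore amounts to an arbitrarily small relative change in sample size.

The next result needs no lower bound on $p$. It includes $p=q$, where the nuisance is not sparse.

**Theorem 5.** *Under (A1)–(A3), there is $\theta_1\ge r(d/\Lambda^3)/\ell$ at which every level $\alpha$ test has worst-case power at most $\alpha+o(1)$. Moreover, for any estimator, there is a parameter at which $\|\hat\gamma-\gamma\|^2\ge\tau(d/\Lambda^3)/5$ with probability at least $1/3-o(1)$.*

In particular, an interval with uniform coverage $1-\alpha>1/2$ cannot be shorter than $r(d/\Lambda^3)/\ell$ with probability tending uniformly to one.

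## 5. Two examples

### 5.1 A portion of nearly vanishing errors

Let $m\asymp d$ of the variances equal $a_0=n^{-3}$, and let the rest equal one. Then $J(t)\sim m/(a_0+t)$ for $t=O(a_0)$, as verified in Appendix C.5. Consequently,

$$
\mathcal J(d)\sim(m/a_0)\exp(-2d/m).
$$

The unweighted score has information about $n$, while the classical bound is $m/a_0$. When $s\Lambda^2=o(\log p)$ and (A1)–(A4) hold, the attainable fraction of the classical bound is exactly $\exp(-2q\log p/m)$, asymptotically.

### 5.2 An unknown subset of reliable subjects

The next class is the subset-of-signals model of Liang and Yuan (2020).

**Corollary 1.** *Assume (A1)–(A4), $H=1$ and $\Lambda d\le m\le n/2$. Consider all admissible variance sequences with at least $m$ entries not exceeding one. Up to powers of $\log n$, the minimax length of a confidence interval for $\theta$ is*

$$
(n/m^4)^{1/6}+d\,(n/m^4)^{1/2}.
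$$

*The interval $\mathcal C$ attains this length without knowing $m$.*

Formally setting $d=1$ gives the mean-estimation rates of Compton and Valiant (2024). The following consequences all hold up to logarithms. The nuisance has no effect on the rate until $d$ reaches $(m^4/n)^{1/3}$. Intervals shrink once $m\gg d^{1/2}n^{1/4}$. By Theorem 5 and (C.7), $\gamma$ cannot be estimated consistently while $m\ll d^{3/4}n^{1/4}$; for estimation in this model see also Compton and Schramm (2026).

Between these two thresholds, precise inference is possible although even the linear predictor has no consistent estimator. This is a strong form of the relaxation of estimation consistency sought by Xue and Zhang.

## Appendix

## A. Assumptions on the model

Fix constants $A\ge2$ and $\kappa\ge1$.

**(A1).** The standardized scores are centered Gaussian and i.i.d. across subjects. The covariance of $(E_i,F_i)$ is unknown, with eigenvalues in $[\kappa^{-1},\kappa]$. The errors are mutually independent and independent of the scores. Each of $H$, $|\alpha_0|$, $\|\theta\|$ and $\|\gamma\|$ is at most $n^A$.

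**(A2).** Let $b_i$ be the contribution of the discarded scores to (1.1). Include $b_i-\mathbb E(b_i\mid E_i,F_i)$ in the error, and let $a_i$ denote the resulting variance. Then

$$
n^{-A}\le a_i\le n^A,\qquad \operatorname{var}\{\mathbb E(b_1\mid E_1,F_1)\}\sum_ia_i^{-1}\to0 .
$$

**(A3).** $\exp\{(\log\ell)^3\}\le d\le n/\Lambda$.

**(A4).** Each column of $w$ has at most $\rho\ge1$ nonzero entries, and $\rho^3d\Lambda\log(np)\le n$.

Condition (A1) requires neither eigenvalue decay nor square integrability. The score variances need only be known within a constant factor.

By Pinsker's inequality, (A2) puts the retained data within $o(1)$ of (2.3) in total variation, so all proofs use (2.3). The limit in (A2) is automatic if retained and discarded scores are uncorrelated. If there are $O(q)$ active curves with bounded Sobolev norms of order $\beta$, and the full score covariance is bounded, it follows from $qs^{-2\beta}\sum_ia_i^{-1}\to0$.

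The lower bound in (A3) holds whenever $q$, $s$ or $\log p$ grows polynomially. Condition (A4) plays the role of (A5.4) in Xue and Zhang.

## B. Dictionaries

Put $B=2A+7$, and let $B'$ be a sufficiently large constant depending on $B$. Let $\mathbb G$ consist of the multiples of $n^{-2B'}$ in $[-n^{A+1},n^{A+1}]$. Let $\mathcal T$ consist of the powers of two in $[n^{-B},n^{B-1}]$.

Let $\mathcal S$ be the set of centered normal scale mixtures with variances in $[n^{-B},n^B]$. Let $\mathcal S_0\subset\mathcal S$ be a minimal $n^{-B'}$-net in supremum norm. Writing $g_0$ for the Cauchy density, set

$$
\mathcal G=\{(1-n^{-2})f+n^{-2}g_0:f\in\mathcal S_0\}.
$$

Let $\mathcal M$ consist of the functions $-t^{1/2}(f'/f)(\cdot-b)$, clipped to $[-\ell,\ell]$, for $f\in\mathcal S_0$, $t\in\mathcal T$ and $b\in\mathbb G$.

## C. Proofs

Constants $C$ may depend on $A$ and $\kappa$. In $\ell^C$, the exponent is absolute and independent of $c_0$, which is chosen larger than a fixed multiple of all such exponents. We write $x\doteq y$ for $x=\{1+O(\ell^{-2})\}y$.

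Fisher information decreases under convolution and is convex in the density. Hence $\Psi$ is concave, $r$ is nondecreasing, $tJ(t)\le2\Psi(t)$, and $J(0)\le\sum_ia_i^{-1}\le n^{A+1}$. The Cramér–Rao bound gives $\tau(x)\le\bar a$ for $x\le n/3$.

### C.1 Auxiliary lemmas

The first lemma is a standard type of mixture approximation; compare Ghosal and van der Vaart (2001) and Han et al. (2026).

**Lemma 1.** *We have $\log|\mathcal G|+\log|\mathcal M|\le C\ell^3$. Moreover:*

(a) *For each $f\in\mathcal S$, some $g\in\mathcal G$ satisfies $(1-n^{-2})f(y-x)\le g(y)$ for all $y$ and all $|x|\le n^{-B'}$.*

(b) *Let $V=V_0+t^{1/2}u$, where $t\in\mathcal T$ and $u\sim N(0,1)$ is independent of $V_0$. Suppose $V$ has density $f(\cdot-b)$ with $f\in\mathcal S$ and $|b|\le n^A$. Then some $\mu\in\mathcal M$ satisfies $\mathbb E\{\mu(V)-\mathbb E(u\mid V)\}^2\le1/n$.*

*Proof.* For $v\in[v_0,2v_0]$ and $z=y^2/(2v_0)$,

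$$
e^{-y^2/(2v)}=\sum_{k\ge0}\frac{e^{-z}z^k}{k!}(1-v_0/v)^k .
$$

Truncation after $k$ terms has uniform error at most $2^{-k}$. There are $O(\ell)$ dyadic values of $v_0$. Thus, to any fixed polynomial accuracy, members of $\mathcal S$ are combinations of $O(\ell^2)$ bounded functions with polynomially bounded coefficients. Rounding these coefficients gives the entropy bound.

Let $\tilde f\in\mathcal S_0$ be nearest to $f$. For $|y|\le n^{B+1}$ and large $B'$, we have $f(y-x)\le\tilde f(y)+n^{-2}g_0(y)$. For larger $|y|$, the Cauchy term alone dominates. This proves (a).

For (b), Tweedie's formula gives $\mathbb E(u\mid V)=-t^{1/2}(f'/f)(V-b)$. Second derivatives in $\mathcal S$ are polynomially bounded, so $\|f'-\tilde f'\|_\infty\le n^{C-B'/2}$, with $C$ independent of $B'$. Also, $f(V-b)\ge n^{-C}$ except with probability $n^{-10}$. On this event the two scores differ by at most $n^{-2}$ for large $B'$, even after rounding $b$. Finally, $\mathbb E(u\mid V)$ is sub-Gaussian by Jensen's inequality, so the clipping and the exceptional event contribute $o(1/n)$. ∎

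Let $P_t$ be the density of a uniformly permuted vector of independent $N(0,a_i+t)$ variables, and let $Q_t=f_t^{\otimes n}$. The next proof follows Han and Niles-Weed (2024).

**Lemma 2.** *For $0\le t\le n^B$, we have $\int P_t^2/Q_t\le e^{C\ell^2}$. Hence $0\le nh(f_t)-h(P_t)\le C\ell^2$.*

*Proof.* Put $M_{ij}=n^{-1}\int\varphi_{a_i+t}\varphi_{a_j+t}/f_t$. This matrix is positive semidefinite and doubly stochastic, so its eigenvalues $m_j$ lie in $[0,1]$. Its trace is at most $\int\max_i\varphi_{a_i+t}\le C\ell$.

Let $z$ be a circular complex Gaussian vector with covariance $M$, and put $b=1-1/n$. Wick's formula and the arithmetic–geometric mean inequality give

$$
\int\frac{P_t^2}{Q_t}=\frac{n^n}{n!}\operatorname{per}M=\frac{n^n}{n!}\mathbb E\prod_i|z_i|^2\le\frac{\mathbb E\|z\|^{2n}}{n!}\le b^{-n}\mathbb Ee^{b\|z\|^2}\le4\prod_j(1-bm_j)^{-1}.
$$

By convexity, the last expression is at most $4n^{\operatorname{tr}M}$. The entropy difference equals $\mathrm{KL}(P_t\|Q_t)$, which is at most $\log\int P_t^2/Q_t$. ∎

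Call an event *overwhelming* if it fails with probability at most $e^{-c\ell^3}$ for some $c>0$. Intersections of $e^{O(\ell^2)}$ such events, with a common $c$, are overwhelming. By Lemma 2 and Cauchy–Schwarz, an event that is overwhelming for i.i.d. errors with density $f_0$ remains so for the permuted errors. We therefore prove all such statements with i.i.d. errors.

**Lemma 3.** *Suppose $\mathbb Ee^{-\iota}=1$ and $\mathbb Ee^{\iota/2}\le n^C$. For $m\le n$ independent copies and $x\ge1$, with probability at least $1-2e^{-x}$,*

$$
\Big|\sum_{i\le m}\iota_i-m\mathbb E\iota\Big|\le Cm\,\mathbb E\iota/\ell+C\ell^2x .
$$

*Proof.* For $z\le C'\ell$, we have $z^2e^{|z|/\ell}\le C\ell(e^{-z}+z-1)$. For large $C'$, the event $\iota>C'\ell$ contributes at most $1/n$ to $\mathbb E\iota^2e^{|\iota|/\ell}$. Taylor's formula therefore gives

$$
\log\mathbb Ee^{b\iota}\le b\,\mathbb E\iota+Cb^2(\ell\,\mathbb E\iota+1/n),\qquad |b|\le1/\ell.
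$$

Apply Chernoff's bound with $b=\pm\ell^{-2}$. ∎

### C.2 Proof of Theorem 1

We prove a slightly more general statement for later use. The inequality holds overwhelmingly for a fit on $m\ge(1-C/\ell)n$ observations. The predictor $\delta$ may be any variable jointly Gaussian with $F$, with $|\mathbb E\delta|\le n^A$ and $\operatorname{var}\delta\le n^{2A+1}$. The error variances may be as large as $n^{B-2}$.

*Step 1: every set has a core from a small family.* Write $\delta_S=\mathbb E(\delta\mid F_S)$. Given $S$, start from $S^\circ=\emptyset$. If $\operatorname{var}(\delta_S-\delta_{S^\circ})>n^{-4B'}$, some $j\in S\setminus S^\circ$ satisfies

$$
\|\operatorname{cov}(F_j,\delta-\delta_{S^\circ})\|^2\ge n^{-4B'-1}/\kappa.
$$

Add the first such $j$ to $S^\circ$, and repeat. The sum of these squared norms over all $p$ blocks is at most $\kappa\operatorname{var}\delta$. So each step has at most $n^C$ possible outcomes, and at most $n^{Cj}$ cores have size $j$.

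The event $\max_i\|F_i\|_\infty\le n$ is overwhelming. On it, rounding the coefficients of $\delta_{S^\circ}$ gives fitted values within $n^{-B'}$ of those of $\delta_S$, simultaneously for all $S$. Put $L_S=\sum_i\log f_{\tau_S}(Y_i-\delta_{S,i})$. By Lemma 1(a), there is a candidate $c_S$ with set $S^\circ$ such that

$$
L(c_S)\ge L_S-1. \tag{C.1}
$$

*Step 2: the selected set is close to its core.* For a candidate with set $S$, let

$$
\pi(c)=|S\setminus S^\circ|\log p+C_1(|S|+1)s\ell^3.
$$

For large $C_1$, Step 1 and Lemma 1 give $\sum_ce^{-\pi(c)}\le e^{-\ell^3}$. Since $L_S$ is the true conditional log-likelihood given $F_S$, we have $\mathbb Ee^{L(c)-L_S}=1$. Thus $L(c)\le L_S+\pi(c)$ for all $c$, overwhelmingly.

Comparing the maximizer $\hat c$ with $c_{\hat S}$ gives $\lambda|\hat S\setminus\hat S^\circ|\le\pi(\hat c)+1$. Because $\lambda\ge(1+1/\ell)\log p$, it follows that

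$$
\pi(\hat c)\le C(|\hat S|+1)s\ell^4. \tag{C.2}
$$

*Step 3: the likelihood controls the error.* Let $L_*=\sum_i\log f_0(\epsilon_i)$ and $\tau_c=\operatorname{var}(\delta-F'\gamma_c)$. The residual of $c$ has a shifted $f_{\tau_c}$ density. By Gibbs' inequality, each summand of $L_*-L(c)$ has mean at least $\Psi(\tau_c)/n$.

Lemma 3 applies because $g\ge n^{-2}g_0$. So, overwhelmingly, for all $c$,

$$
L_*-L(c)\ge(1-C/\ell)\Psi(\tau_c)-C\ell^2\pi(c).
$$

Let $S$ attain the minimum in the theorem. Lemma 3 also applies to $L_*-L_S$, since $\int f_{\tau_S}^{1/2}\le n^C$. It gives $L_*-L_S\le(1+C/\ell)\Psi(\tau_S)+C\ell^5$.

By (C.1), $L(\hat c)-\lambda|\hat S|\ge L_S-1-\lambda|S|$. By (C.2), $C\ell^2\pi(\hat c)\le\lambda(|\hat S|+1)/\ell$. These four inequalities prove the claim. ∎

### C.3 Proofs of Theorems 2 and 3

Run the routine on $y=\delta+\epsilon$, with $\delta$ as in C.2. Put $\hat\tau_k=\operatorname{var}(\delta-F'\hat\gamma_k)$ and $J_k=J(\hat\tau_k+\hat t)$, where $\hat t$ is the value selected for fold $k$.

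**Lemma 4.** *There are numbers $\beta_k$, determined by the fits and the true law, such that the following hold overwhelmingly.*

(a) $\sum_{i\in I_k}R_i^2\doteq\beta_k\doteq J_k/K$.

(b) *If $v\le n^{B-2}$ and $\Psi(\hat\tau_k+v)-\Psi(\hat\tau_k)\ge d/\ell$, then*

$$
J_k\ge(1-C\ell^{-2})J(\hat\tau_k+v),\qquad J_k\ge d/(\ell^3v).
$$

(c) *Take any $N$ prescribed centered variables $x$, jointly Gaussian with $(\delta,F)$ and independent of $(\epsilon,u)$. Each satisfies*

$$
\Big|\sum_{i\in I_k}R_ix_i-\beta_k\operatorname{cov}(x,\delta-F'\hat\gamma_k)\Big|\le\ell^C\{J_k\operatorname{var}(x)\log(2N)\}^{1/2}.
$$

*Proof.* Condition on $\hat\gamma_k$, and write

$$
\mu_t=\mathbb E(u\mid V_t),\qquad x_t=n\mathbb E\mu_t^2=tJ(\hat\tau_k+t),\qquad z=n\mathbb E\{\mu(V_t)-\mu_t\}^2 .
$$

The mean of $\Gamma(t,\mu)$ is $x_t-z$. In each use of Bernstein's inequality below, we truncate standard normal factors at $\ell^2$. A union bound over $\mathcal T\times\mathcal M$ gives, overwhelmingly,

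$$
|\Gamma(t,\mu)-x_t+z|\le\ell^C(1+x_t^{1/2}+z^{1/2}).
$$

For each $t$, Lemma 1(b) supplies a function with $z\le1$. So at the maximizer over $\mu$, both $z$ and $|\Gamma-x_t|$ are at most $\ell^C(1+x_t^{1/2})$.

The largest $t\in\mathcal T$ has $x_t\ge n/2$. Hence the maximal criterion is positive, which forces $x_{\hat t}\ge\Lambda/2$. It follows that

$$
n\mathbb E\hat\mu^2\doteq n\mathbb E(\hat\mu u)\doteq\hat tJ_k,\qquad R_i^2\le2\ell^2J_k/\Lambda,
$$

and that the maximal criterion is at most $(1+C\ell^{-2})J_k$. Define $\beta_k=|I_k|\mathbb E(\hat\mu u)/\hat t$. Bernstein's inequality on $I_k$, conditionally on the other folds, gives (a).

For (b), we have $\int_0^vJ(\hat\tau_k+t)dt\ge2d/\ell$. The part below $\min\mathcal T$ is at most one. The rest is at most $\sum_{t\in\mathcal T,\,t\le v}x_t$. So some $t\le v$ has $x_t\ge d/(C\ell^2)$. Since $d\ge\Lambda^2$, the best criterion at this $t$ is $\doteq J(\hat\tau_k+t)$. Both bounds follow.

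For (c), let $G=V_{\hat t}-\epsilon-\mathbb E\delta$ be the Gaussian part of the residual. Write $x=G\operatorname{cov}(x,G)/\operatorname{var}G+x^\perp$. The same decomposition for $u$ shows that $|I_k|\mathbb E(RG)=\beta_k\operatorname{var}G$.

Bernstein's inequality bounds the deviation of $\sum_{I_k}R_iG_i$ by $\ell^C(J_k\operatorname{var}G)^{1/2}$. Given the other folds and $(R_i)_{i\in I_k}$, the sum $\sum_{I_k}R_ix_i^\perp$ is centered Gaussian with variance at most $\operatorname{var}(x)\sum_{I_k}R_i^2$. A union bound completes the proof. ∎

*The effect of estimating $w$.* Under (A1) and (A4), the standard Lasso bound for Gaussian designs (Bickel et al., 2009; Raskutti et al., 2010) gives

$$
\max_l\|\hat w_l-w_l\|_1\le C\rho\{\log(np)/n\}^{1/2} \tag{C.3}
$$

with probability tending to one.

Consider $y=Y-E'\theta_0+t^{1/2}\eta$, where $\Delta=\theta-\theta_0$ has at most $2\ell$ nonzero entries and $0\le t\le n^{A+1}$. Conditionally on $F$, its error variances are $a_i+v$, where $v=t+\Delta'\Omega\Delta$. Its slope $\gamma+w\Delta$ has at most $q+2\ell\rho$ nonzero blocks. Theorem 1, applied with these variances, gives

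$$
(\hat\tau_k-v)J_k\le2\{\Psi(\hat\tau_k)-\Psi(v)\}\le C\ell\rho d.
$$

Each coordinate of $F$ has covariance at most $\{\kappa(\hat\tau_k-v)\}^{1/2}$ in absolute value with the residual. Lemma 4 therefore gives $\|\sum_iR_iF_i\|_\infty\le\ell^C(\rho d)^{1/2}\|R\|$. By (C.3) and (A4),

$$
\|T-T^0\|_\infty\le\ell^C\Lambda^{-1/2},\qquad T^0=\sum_iR_i\xi_i/\|R\|. \tag{C.4}
$$

Lemma 4(c), applied to $\xi$, now gives

$$
\|T-\varkappa\Omega\Delta\|_\infty\le\ell^C,\qquad \varkappa=\sum_k\beta_k/\|R\|\doteq\|R\|. \tag{C.5}
$$

With probability tending to one, these bounds hold simultaneously for all $e^{O(\ell^2)}$ values of $\theta_0$, for $t=0$, and for all dyadic $t\in[n^{-C},n^{A+1}]$.

**Proof of Theorem 2.** Since $\Delta'\Omega\Delta\le\|\Delta\|_1\|\Omega\Delta\|_\infty$, we have $\|\Delta\|\le\kappa(2\ell)^{1/2}\|\Omega\Delta\|_\infty$. By (C.5), every ball in (3.5) contains $\theta$.

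At the grid point nearest to $\theta$, (C.5) gives $\|T\|_\infty\le\ell^C$. Theorem 1 gives, for every fold,

$$
\Psi(\hat\tau_k)+\lambda|\hat S_k|\le(1+C/\ell)d. \tag{C.6}
$$

Apply Lemma 4(b) with $\hat\tau_k+v=\tau(2d)$. Then $\|R\|^2\ge d/\{2\ell^3\tau(2d)\}$, which proves the theorem. Taking $\hat\tau_k+v=\tau\{(1+\varepsilon)d\}$ shows that the radius is also at most $\Lambda^2J_+^{-1/2}$. ∎

**Proof of Theorem 3.** We use two Gaussian inequalities, valid when the coordinate variances are bounded above and below (Chernozhukov et al., 2015, 2017). First, for any fixed $b$, the probability that $\|Z+b\|_\infty$ lies in an interval of length $x$ is at most $Cx\log^{1/2}(2H)$. Second, changing the covariance by at most $x$ entrywise changes the distribution function of $\|Z\|_\infty$ by at most $Cx^{1/3}\log^{2/3}(2H/x)$.

By (C.3), $n^{-1}\sum_i\hat\xi_i\hat\xi_i'$ is within $O_P(1/\Lambda)$ of $\Omega$ entrywise. Gaussian isoperimetry makes the quantile function of $\|Z\|_\infty$ uniformly Lipschitz near $1-\alpha$. Hence $c_B(\alpha)=c_\alpha+o_P(1/\ell)$.

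*Level.* Under $H_0$, the value $t_0$ and the weights in $T^\dagger$ and $T(0)$ are independent of $(\xi_i)$. Both versions of $T^0$ are therefore exactly $N(0,\Omega)$. Lemma 4 gives $J_+/2\le\|R(0)\|^2\le2J(0)$, so $t_0$ lies in the range covered by (C.4). Thus the first event in (3.6) has probability $\alpha+o(1)$, and the second has probability $o(1)$. The third has probability $o(1)$ by Theorem 2.

*Power.* If $\|\theta\|>2\Lambda^2J_+^{-1/2}$, then $0\notin\mathcal C$ with probability tending to one. Otherwise, put

$$
t_1=2\Lambda^{\log\ell}/J_+,\qquad \tau_S^0=\operatorname{var}(F'\gamma\mid F_S),\qquad D=\min_{|S|\le n}\{\Psi(\tau_S^0+t_1)+\lambda|S|\}.
$$

*Case 1: $D>(1+\varepsilon/2)d$.* Consider the run at the grid point nearest to $\theta$. Up to a negligible rounding error, $\tau^0_{\hat S_k}\le\hat\tau_k$. So (C.6) implies

$$
\Psi(\hat\tau_k+t_1)-\Psi(\hat\tau_k)\ge\varepsilon d/3.
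$$

By Lemma 4(b), the squared radius of $\mathcal C$ is at most $\ell^C\Lambda^2t_1/d$. By (A3), this is $o(\|\theta\|^2)$, so the power tends to one.

*Case 2: $D\le(1+\varepsilon/2)d$.* For $y=Y+t^{1/2}\eta$ with $0\le t\le t_1/2$,

$$
\tau_S\le(1+1/\ell)(\tau_S^0+\ell\kappa\|\theta\|^2+t)\le(1+1/\ell)(\tau_S^0+t_1).
$$

Theorem 1 and concavity give $\Psi(\hat\tau_k)\le(1+2\varepsilon/3)d$. Lemma 4 then gives $\|R\|^2\ge(1-C\ell^{-2})J_+$.

If $\|R(0)\|^2>\Lambda J_+$, then (C.5) gives $\|T(0)\|_\infty>\ell$, and the test rejects. Otherwise $|\log_\Lambda\{\|R(0)\|^2/J_+\}|\le1$. Subtract this logarithm from $U$ and reduce modulo $\log\ell$. The result $U'$ is uniform and independent of the data. On the present event, the reduction has an effect with probability at most $1/\log\ell$.

We may therefore replace $t_0$ by the dyadic rounding of $\Lambda^{U'}/J_+$, at a cost of $o(1)$ in power. Since $\mathbb P(U'\ge6)\to1$, it suffices to treat a deterministic $t_0\in[\Lambda\|\theta\|^2,t_1/2]$.

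Put $\nu=\Omega\theta$, $e_i=t_0^{1/2}\eta_i+\xi_i'\theta$, and $v=\operatorname{var}e_i$. Let $\mathcal F$ be generated by all $(F_i,\epsilon_i,u_i,e_i)$ and the folds. Both $R$ and $\varkappa$ are $\mathcal F$-measurable. Gaussian conditioning gives

$$
T^0=\nu\,\frac{\sum_iR_ie_i}{v\|R\|}+Z',\qquad Z'\sim N(0,\Omega-\nu\nu'/v),
$$

where $Z'$ is independent of $\mathcal F$. Lemma 4(c), with $x=e$, shows that the first term is $\varkappa\nu+O(\ell^C\Lambda^{-1/2})$ in supremum norm. Adding an independent $N(0,\nu\nu'/v)$ vector to $Z'$ changes it by $O_P(\Lambda^{-1/2})$. Together with (C.4), this gives

$$
T^\dagger=\varkappa\Omega\theta+Z+o_P(1/\ell),
$$

where $Z\sim N(0,\Omega)$ is independent of $\varkappa$. With probability tending to one, $\varkappa\ge(1-C\ell^{-2})J_+^{1/2}$.

By Anderson's inequality, the Gaussian rejection probability increases in $\varkappa\ge0$. If $J_+^{1/2}\|\nu\|_\infty\ge\ell$, it tends to one. Otherwise, anti-concentration absorbs the factor $1-C\ell^{-2}$ and the remainders. The same expansion proves the one-sided statement. ∎

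### C.4 Proofs of Theorems 4 and 5

**Proof of Theorem 4.** Take $\alpha_0=0$ and order the variances uniformly at random. Put $x'=(1-\varepsilon/2)q\log p$, and let $\tau'$ be any point of $[\tau(x),\tau(x')]$.

*Step 1: sparse curves imitate noise.* Define $\tau_k$ by $\Psi(\tau_k)=k\Psi(\tau')/q$, and put $b_k^2=\tau_k-\tau_{k-1}$. Take $q$ disjoint sets of $M=\lfloor p/q\rfloor$ curves. Independently draw $j_k$ uniformly from the $k$th set, and give its first score the coefficient $b_k$. Let $X_j\in\mathbb R^n$ contain the first scores of curve $j$.

Let $\mathbb P_k$ be the model

$$
Y=\theta E+\sum_{l>k}b_lX_{j_l}+e^{(k)},\qquad e^{(k)}\sim P_{\tau_k}\text{ independent of the predictors}.
$$

Then $\mathbb P_0$ is our prior mixture.

Compare $\mathbb P_{k-1}$ with $\mathbb P_k$, revealing $j_{k+1},\dots,j_q$. Subtract their contributions and $\theta E$ from $Y$, and call the result $V$. The likelihood ratio is $\bar W=M^{-1}\sum_jW_j$, where $j$ ranges over the $k$th set and

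$$
W_j=P_{\tau_{k-1}}(V-b_kX_j)/P_{\tau_k}(V).
$$

Under $\mathbb P_k$, conditionally on $V$, the $W_j$ are i.i.d. with mean one. Truncating at $u=p^{1-\varepsilon/4}$ gives

$$
\mathbb E_k|\bar W-1|\le2\mathbb P_{k-1}(W_{j_k}>u)+(u/M)^{1/2}.
$$

By Lemma 2 and Markov's inequality, replacing $P$ by $Q$ changes $\log W_{j_k}$ by at most $2\ell^3$, overwhelmingly under $\mathbb P_{k-1}$. After this replacement, the logarithm is a sum of $n$ terms with total mean $\Psi(\tau')/q\le(1-\varepsilon/2)\log p$. Lemmas 2 and 3 bound its deviation by $C(\log p/\ell+\ell^5)$.

Hence $W_{j_k}\le u$ overwhelmingly. The total variation distances between successive models therefore sum to $o(1)$, uniformly in $\theta$.

*Step 2: estimation.* Take $\tau'=\tau(x')$. Let $\mathcal L$ contain the $n^3$ curves with the largest estimated first coefficients in absolute value. A change of measure gives

$$
\mathbb P_{k-1}(j_k\in\mathcal L)\le\mathbb P_{k-1}(W_{j_k}>u)+un^3/M=o(1).
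$$

Step 1 compares $\mathbb P_0$ and $\mathbb P_{k-1}$ jointly with $j_k$. Hence $\mathbb P_0(j_k\in\mathcal L)=o(1)$, uniformly in $k$, and so $\sum_{k:j_k\in\mathcal L}b_k^2=o_P(\tau')$.

If $\|\hat\gamma\|^2>4\tau'$, the squared error exceeds $\tau'$. Otherwise each estimated first coefficient outside $\mathcal L$ has square at most $4\tau'/n^3$. The squared error is then at least $\{1-o_P(1)\}\tau'$. Concavity of $\Psi$ gives $\tau'\ge(x'/x)\tau(x)$, which proves part 2.

*Step 3: knowing the unordered variances adds little information.* Let $S_t=-\nabla\log P_t$, $\psi_t=-f_t'/f_t$, and $\tilde J(t)=\mathbb E\|S_t(e)\|^2$ for $e\sim P_t$. Since $\mathbb E(S_{t,i}\mid e_i)=\psi_t(e_i)$,

$$
\tilde J(t)-J(t)=\mathbb E\sum_i\{S_{t,i}-\psi_t(e_i)\}^2\ge0.
$$

Integrate over $[\tau(x),\tau(x')]$. By de Bruijn's identity and Lemma 2, the integral of $\tilde J-J$ is at most $C\ell^2$. The integral of $1/t$ is at most $C\ell$, while that of $J$ is $\varepsilon q\log p$. So we can choose $\tau'$ such that, with $J=J(\tau')$,

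$$
\tilde J(\tau')-J+1/\tau'\le C\ell^2J/(\varepsilon q\log p).
$$

The sum $\sum_i\psi_{\tau'}(e_i)^2$ is unchanged by permutation, so its terms may be treated as independent. Its mean is $J$. The variable $(\tau')^{1/2}\psi_{\tau'}(e_1)$ is a conditional expectation of a standard normal variable. Truncating it at $\ell$ bounds the variance of the sum by $2\ell^2J/\tau'=o(J^2)$. Consequently,

$$
\mathbb E\big|\|S_{\tau'}\|-J^{1/2}\big|=o(J^{1/2}).
$$

*Step 4: the power envelope.* Let $\Pi(\theta)$ be the power of a test $\phi$ under $\mathbb P_q$. The score for $\theta$ is $\langle E,S_{\tau'}(e)\rangle=\|S_{\tau'}\|Z$, where $Z$ is standard normal and independent of $e$. The Neyman–Pearson lemma gives $\mathbb E(\phi Z)\le\varphi_1\{\Phi^{-1}(\Pi)\}$. Therefore

$$
\Pi'(\theta)\le J^{1/2}\big[\varphi_1\{\Phi^{-1}(\Pi(\theta))\}+o(1)\big],\qquad \Pi(0)\le\alpha+o(1).
$$

The function $\varphi_1\circ\Phi^{-1}$ is locally Lipschitz on $(0,1)$. Comparison with the corresponding differential equation gives $\Pi(\theta)\le\Phi(\theta J^{1/2}-z_\alpha)+o(1)$ for bounded $\theta J^{1/2}$. The bound is trivial when $\theta J^{1/2}\to\infty$. Since $J\le\mathcal J(x)$, Step 1 proves part 1. ∎

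**Proof of Theorem 5.** If $\log p\ge s\Lambda^2$, apply Theorem 4 with $\varepsilon=1/2$. Then $x\ge d/6$ and $\mathcal J(x)\le2/r(x)^2$, which gives both claims.

Otherwise $d\le3qs\Lambda^2$. Put $N=qs+1$ and $\tau'=\tau(N/\ell)$. Give $\theta$ and the coefficients of the first $q$ blocks independent, equally likely values $\pm(\tau'/N)^{1/2}$. Order the variances at random.

Each $Y_i$ has density $f_{\tau'}$. By Lemma 2, the mutual information between the signs and the data is at most

$$
nh(f_{\tau'})-h(P_0)\le N/\ell+C\ell^2=o(N).
$$

By independence and symmetry, each sign has mutual information $o(1)$ with the data. By Pinsker's inequality, its two conditional data laws are $o(1)$ apart in total variation.

Adding $(\tau'/N)^{1/2}E$ to $Y$ proves the first claim with $\theta_1=2(\tau'/N)^{1/2}=2\ell^{-1/2}r(N/\ell)$. Any estimator misses each nuisance sign with probability at least $1/2-o(1)$. It therefore misses at least a quarter of them with probability at least $1/3-o(1)$. This proves the second claim. ∎

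### C.5 Proofs for Section 5

Let $\phi(y)=ye^{-y^2/(2b^2)}$. Under $N(0,v)$,

$$
\mathbb E\phi'=(1+v/b^2)^{-3/2},\qquad \mathbb E\phi^2=v(1+2v/b^2)^{-3/2}.
$$

Integration by parts and Cauchy–Schwarz give $J(t)\ge(\sum_i\mathbb E_i\phi')^2/\sum_i\mathbb E_i\phi^2$, where $\mathbb E_i$ uses $v=a_i+t$. For Section 5.1, take $b^2=\ell a_0$. This matches the convexity bound $J(t)\le m/(a_0+t)+n$ to first order.

For Corollary 1, let $1\le x\le2d$ and $\chi=nx^3/m^4$. By Theorems 2 and 5, it suffices to prove

$$
(C\ell^2)^{-1}\max(\chi^{1/3},\chi)\le\sup_a\tau(x)\le C\ell^2\max(\chi^{1/3},\chi). \tag{C.7}
$$

*Upper bound.* Write $\tau=\tau(x)$ and

$$
N(b)=\#\{i:a_i\le b^2\},\qquad M(b)=\sum_i\min(1,ba_i^{-1/2}),\qquad D=\max_{b\ge1}N(b)/b\ge m .
$$

Dyadic summation gives $M(b)\le\min(n,C\ell Db)$ for $b\ge1$. Use the lower bound on $J(t)$ at $t=\min(\tau,b^2)$, together with $J(t)\le2x/t$. This gives

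$$
N(b)^2\le Cx\max(1,b^2/\tau)M(b).
$$

At the maximizer defining $D$, the case $b^2\le\tau$ would imply $m\le Db\le C\ell x$, which is false. Therefore $D^2\le Cxn/\tau$. Taking $b=1$ now gives $m^4\le C\ell^2x^3n\max(\tau^{-1},\tau^{-3})$, as required.

*Lower bound.* Let $m$ variances equal one and the rest equal $\sigma^2\ge1$. Then $f_t\ge\varphi_{\sigma^2+t}/2$. Splitting $f_t'$ into its two terms gives

$$
J(t)\le\frac{Cm^2(\sigma^2+t)^{1/2}}{n(1+t)^{3/2}}+\frac{Cn}{\sigma^2},\qquad
\Psi(\tau)\le\frac{C_1\ell m^2\sigma}{n}\min(\tau,1)+\frac{Cn\tau}{\sigma^2}.
$$

Taking $\sigma=(n/m)^{2/3}$ gives $\tau(x)\ge\chi^{1/3}/(C\ell)$. If $\chi>1$, take $\sigma=xn/(2C_1\ell m^2)$. This is at least one because $x\le2n/\Lambda$, and it gives $\tau(x)\ge\chi/(C\ell^2)$. Both choices satisfy $\sigma^2\le n^2\le n^A$. ∎
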